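\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\avg}{avg}

\title{\textbf{A Complete Class Theorem for the Classification Permutation Test: When Cross-Validated Accuracy Loses No Power}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to check covariate balance is to train a classifier to predict treatment status and to calibrate its accuracy by permutation. This Classification Permutation Test (CPT) is valid in finite samples, but accuracy is often thought to be a wasteful statistic. We study what the CPT can achieve when out-of-sample accuracy is averaged over all splits and the classifier may be chosen freely.

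Suppose there are $l$ treated units and $m$ controls, and that each training set has $n_0$ units. If the classifier may output probabilities and may see the covariates, though not the labels, of the held-out units, then every permutation $P$-value is the $P$-value of a CPT \emph{if and only if} $n_0\ge\min(l,m)-1$. Holding out half of the data therefore need not cost any power, and in large samples deterministic zero-one predictions suffice for this. If $n_0$ is below the threshold by much more than $\sqrt{l+m}$, there are problems in which some test has average power near one and every CPT has average power near its level or below.

For classifiers that see only the training set and the unit being classified, we find a second threshold. With atomless covariates, probabilistic predictions and an added column of noise, they can match any symmetric nonrandomized permutation test that uses one unit more than the training set. With two units more, this can fail completely. Finally, if a fixed fraction of the sample is used for training from each group, and both distributions are close to a known atomless reference, a randomly chosen classifier of this kind matches any permutation test on the full sample up to a vanishing error.
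\end{abstract}

\section{Introduction}

Researchers who rely on natural experiments, discontinuities or matching usually defend their design by showing that covariates do not predict treatment. Gagnon-Bartsch and Shem-Tov (2016) turned this check into a formal test. Their Classification Permutation Test (CPT) measures how accurately a classifier recovers the treatment labels. It then compares that accuracy with the accuracies obtained by shuffling the labels and retraining. They proved that the test is valid for every classifier. They also proved that a version based on out-of-sample accuracy, averaged over all splits, is consistent when the classifier beats chance by a fixed margin.

This leaves open what a researcher gives up by testing in this way. Accuracy reduces each prediction to one bit, and each prediction is made without the held-out labels. Both features look costly. This paper asks whether the cost is inherent in the method. Given an arbitrary permutation test, is there a classifier whose CPT is at least as powerful against every alternative?

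Earlier work answers narrower versions of the question. Rosenblatt et al.\ (2021) found in simulations that accuracy tests have less power than classical multivariate tests. Kim et al.\ (2021) showed that the held-out accuracy of linear discriminant analysis has relative efficiency $1/\sqrt\pi$ in a balanced high-dimensional Gaussian problem. Gerber, Han and Polyanskiy (2023) designed classifiers for discrete distributions, smooth densities and Gaussian sequences whose single-split accuracy attains the minimax sample size up to constant or logarithmic factors. General conversions of tests into predictors go back to the hybrid argument of Yao (1982), and were developed for learning by Vadhan (2017) and Kothari and Livni (2018). These conversions increase the sample size polynomially. The closest exact results that we know of concern other settings. Pahikkala et al.\ (2021) use constant weight codes to bound how often leave-pair-out validation can succeed on random labels. A recent preprint (\emph{Leave-One-Out Testing by Betting}, 2027) represents the symmetric tests of exact size in a one-sample problem by leave-one-out bets.

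We add three results to this literature. All concern accuracy averaged over all splits.
(1) We prove a finite-sample complete class theorem. Suppose the classifier may use all of the covariates. Then CPTs reproduce every permutation $P$-value exactly when the training set is at least as large as the smaller group, less one unit. No assumption is made on the distributions. Well below this threshold, CPTs can be powerless where another test is nearly perfect.
(2) For classifiers that see only the training set and the unit being classified, we find the worst-case effective sample size exactly. It is the size of the training set plus one. The exact statement needs atomless covariates, probabilistic predictions and a column of noise. Without the last two, the error probabilities grow by at most a factor of three.
(3) We show that for these classifiers the loss from holding out data disappears when both distributions lie in a fixed $\chi^2$ neighborhood of a known atomless reference distribution, in any dimension. Here the training set must contain a fixed fraction of the sample from each group, and the classifier is chosen at random.

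Section 2 describes the results informally. Section 3 states them, and Section 4 concludes. Proofs are in the Appendix.

\section{Overview of the Results}

There are $l$ treated units and $m$ controls. We hold out $\kappa$ units from each group, train on the other $n_0=l+m-2\kappa$, and average the held-out accuracy over all such splits.

Fix the covariates and regard this average as a function of the treatment assignment. Each prediction that it scores involves $n_0+1$ labels, so it is a polynomial of degree at most $n_0+1$ in the treatment indicators. We show that, up to location and scale, every such polynomial is the accuracy of some classifier that sees all the covariates. An assignment is determined by listing the smaller group, so \emph{every} function of the assignment is a polynomial of degree at most $\min(l,m)$. This gives the first threshold. The second arises because a classifier that sees only $n_0+1$ rows of covariates cannot use a pattern that takes $n_0+2$ rows to recognize.

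For example, take $l=m=100$, as in the simulations of Gagnon-Bartsch and Shem-Tov. For each $\kappa\le50$, the Cross-Match test of Rosenbaum (2005), the energy test, and every other permutation test is the CPT of some probabilistic classifier that sees all the covariates. For $\kappa\ge51$ some permutation tests are not. With $\kappa=10$, classifiers that do not see the other held-out covariates can match, in the sense of Theorem \ref{t3}, any test that uses 91 treated units and 90 controls. They cannot match every test that uses 91 of each.

\section{Theory}

We first fix definitions (3.1). We then treat classifiers that see all the covariates (3.2), classifiers that do not (3.3), and alternatives near a reference distribution (3.4). Comments follow (3.5).

\subsection{Reformulation}

Let $n=l+m$, and let $\Omega$ be the collection of $l$-element subsets of $\{1,\dots,n\}$. The set $T$ of treated units is uniform on $\Omega$. Given $T$, the rows $Z_i\in\mathbb R^p$ of the covariate matrix $Z$ are independent, with law $\F$ for $i\in T$ and $\G$ otherwise. This is the IID model conditioned on the group sizes. The null hypothesis is $\F=\G$. All functions are taken to be measurable.

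A statistic $t(Z,T)$ has the permutation $P$-value
\[
P_t(Z,T)=\frac{\#\{T'\in\Omega:\ t(Z,T')\ge t(Z,T)\}}{|\Omega|}.
\]
For $0<\alpha<1$, a \emph{level-$\alpha$ permutation test} is a rejection probability $\varphi(Z,T)\in[0,1]$ whose average over $T\in\Omega$ is at most $\alpha$ for every $Z$. These are the tests that are valid in a completely randomized experiment with arbitrary covariates. A test is \emph{nonrandomized} if its values are $0$ and $1$. It is \emph{symmetric} if renumbering the units leaves it unchanged.

Fix $1\le\kappa<\min(l,m)$, and put $a=l-\kappa$, $b=m-\kappa$ and $n_0=a+b$.

\begin{definition}
A \emph{classifier} is a function $f(i;A,B;Z)\in[0,1]$. Here $A$ and $B$ are disjoint ordered lists of $a$ treated and $b$ control units, $i$ is a unit in neither list, and $f$ is the probability of calling $i$ treated. We call a general classifier \emph{transductive}, since it may use all of $Z$. It is \emph{ordinary} if it depends only on the row $Z_i$ and on the two lists of rows given by $A$ and $B$. It is \emph{hard} if its values are $0$ and $1$.
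\end{definition}

Let $\sigma_i=1$ if $i\in T$ and $\sigma_i=-1$ otherwise. The out-of-sample accuracy is
\begin{equation}\label{acc}
S(Z,T)=\avg_{A,B}\frac1{2\kappa}\Big\{\sum_{i\in T\setminus A}f+\sum_{i\in T^c\setminus B}(1-f)\Big\}
=\frac12+\frac1{2\kappa}\avg_{A,B}\sum_{i\notin A\cup B}\sigma_i\Big(f-\frac12\Big),
\end{equation}
where the average runs over all lists $A$ from $T$ and $B$ from $T^c$. For an ordinary hard classifier, this is the statistic $s_{\rm out}$ of Gagnon-Bartsch and Shem-Tov. A classifier becomes transductive as soon as, say, the covariates are standardized on the pooled sample. It still sees no held-out label, and $S$ still averages to $1/2$ over $\Omega$.

The level-$\alpha$ CPT rejects when $P_S\le\alpha$. Its \emph{exact-size version} also randomizes at the critical value, so that its average over $\Omega$ equals $\alpha$. Our negative results hold for both versions.

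\subsection{Transductive Classifiers}

\begin{theorem}\label{t1}
The following are equivalent.
\begin{enumerate}
\item[(i)] $n_0\ge\min(l,m)-1$.
\item[(ii)] For every statistic $t$, some transductive classifier has $P_S=P_t$ at every $(Z,T)$.
\item[(iii)] For every statistic $t$, some transductive classifier has $P_S\le P_t$ at every $(Z,T)$.
\end{enumerate}
If (i) holds and $n$ exceeds an absolute constant, the classifier in (iii) can be taken to be hard.
\end{theorem}

The comparison holds for each data set, and hence at every level and against every alternative at once. Under (i), any minimax rate, sharp constant or error exponent attained by a permutation $P$-value is attained by a CPT with the same sample size. Condition (i) holds whenever at most half of the data are held out.

The hard classifier in Theorem \ref{t1} uses the order of the training rows to round probabilities. For leave-pair-out validation at a fixed level, this device is not needed.

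\begin{proposition}\label{p1}
Let $\kappa=1$ and $\alpha\le1-1/n$, and let $\varphi$ be a nonrandomized level-$\alpha$ permutation test. There is a hard transductive classifier, ignoring the order of its training lists, such that
\[
S\ge\frac12+\frac{\lfloor(1-\alpha)n\rfloor}{2lm}\ \text{ where }\varphi=1,\qquad S\le\frac12\ \text{ where }\varphi=0 .
\]
Its level-$\alpha$ CPT therefore rejects whenever $\varphi$ does.
\end{proposition}

Below the threshold of Theorem \ref{t1}, all power can be lost. \emph{Average power} refers to the uniform average over a finite list of alternatives.

\begin{theorem}\label{t2}
Suppose that $r=\min(l,m)-1-n_0$ is positive. Let $\delta=C\alpha^{-1/2}e^{-r^2/(2n)}$, where $C$ is an absolute constant. There are a finite list of pairs of atomless distributions on $\mathbb R$ and a statistic $t$ such that the test $P_t\le\alpha$ has average power at least $1-\delta$, while every level-$\alpha$ CPT with a transductive classifier has average power at most $\alpha+\delta$.
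\end{theorem}

With equal groups, the worst case thus changes from no loss to total loss in a window of order $\sqrt n$ below $n_0=n/2$.

\subsection{Ordinary Classifiers}

Part of the next result uses a little external randomness. Let $U$ be a uniformly random permutation of $1,\dots,n$, independent of the data, and append it to $Z$ as a column. The \emph{CPT with a noise column} has $P$-value
\[
\mathbb P\{S(Z,U',T')\ge S(Z,U,T)\mid Z,U,T\},
\]
where $U'$ and $T'$ are fresh, independent and uniform. This is the limit of the Monte Carlo test that redraws the column with each shuffle. It is valid because, under the null, $(U,T)$ and $(U',T')$ have the same law given $Z$.

\begin{theorem}\label{t3}
Let $\varphi$ be a symmetric nonrandomized level-$\alpha$ permutation test for samples of $a+1$ treated units and $b$ controls. Let $1-\beta(\F,\G)$ be its power.
\begin{enumerate}
\item[(a)] There is an ordinary classifier whose level-$\alpha$ CPT with a noise column has power at least $1-\beta(\F,\G)$ for all atomless $\F$ and $\G$.
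\item[(b)] If $a!\,b!\ge24(a+1)$, there is an ordinary hard classifier, using no noise column, such that $\mathbb P(P_S\le2\alpha)\ge1-3\beta(\F,\G)$ for all atomless $\F$ and $\G$.
\end{enumerate}
\end{theorem}

Part (b) concerns the idealized CPT exactly as it was originally defined. The competing test in Theorem \ref{t3} has $n_0+1$ observations. One more observation changes the answer, however many units are held out.

\begin{theorem}\label{t4}
Fix $l$, $m$, $\kappa$, $\alpha$ and $\eta\in(0,1)$. There is a finite list of pairs of atomless distributions on $\mathbb R$ with the following properties.
\begin{enumerate}
\item[(a)] Some symmetric statistic for samples of $a+1$ treated units and $b+1$ controls has the smallest possible $P$-value, $1/\binom{n_0+2}{a+1}$, with probability at least $1-\eta$ under every pair in the list.
\item[(b)] Every level-$\alpha$ CPT with an ordinary classifier, with or without a noise column, has average power at most $\alpha+\eta$.
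\end{enumerate}
\end{theorem}

Taking $\kappa=1$ shows that access to the held-out covariates cannot be dropped from Theorem \ref{t1}.

\subsection{Alternatives Near a Reference Distribution}

In Theorem \ref{t4} the pooled distribution varies wildly from one alternative to the next. Power calculations more often concern perturbations of a fixed distribution $\R$. For those, ordinary hard classifiers lose almost nothing. Write $\chi^2(\F\|\R)=\int(d\F/d\R-1)^2\,d\R$, with the value $\infty$ if there is no density.

\begin{theorem}\label{t5}
For every $\tau>0$ there is a number $n_1(\tau)$ with the following property. Suppose that $n\ge n_1(\tau)$ and $\min(a,b)\ge\tau n$. Let $\R$ be an atomless distribution on $\mathbb R^p$, and let $\varphi$ be any level-$\alpha$ permutation test on all $n$ units. There is a distribution on finitely many ordinary hard classifiers such that the exact-size CPT, with one classifier drawn from this distribution in advance, has power at least
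\[
\E_{\F,\G}\,\varphi-1/n
\]
simultaneously for all $\F$ and $\G$ with $\chi^2(\F\|\R)\le\tau/12$ and $\chi^2(\G\|\R)\le\tau/12$.
\end{theorem}

The number $n_1(\tau)$ does not depend on $p$, $\R$, $\alpha$ or $\varphi$. The neighborhood does not shrink with $n$, and it imposes no smoothness or parametric form.

\subsection{Comments}

These results describe the best that the method can do. The classifiers are built for testing, and their accuracy may be barely above $1/2$. Since shrinking $f$ toward $1/2$ does not change $P_S$, low accuracy need not mean low power. We make no claim about the efficiency of logistic regression or random forests.

Averaging over splits is essential to our proofs. In Theorems \ref{t1}, \ref{t3}(a) and \ref{t5}, the relevant differences in accuracy can be exponentially small or smaller, so these are statements about the idealized test. In Proposition \ref{p1} and Theorem \ref{t3}(b), the differences are at least of order $1/n$ at a fixed level. Our results do not cover a single split or a single partition into folds. In particular they do not imply those of Gerber, Han and Polyanskiy.

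Several ideas in the proofs have earlier sources. Proposition \ref{p1} treats a predictor as an orientation of a graph, as do Haussler, Littlestone and Warmuth (1994) and Pahikkala et al.\ (2021). The counting behind Theorem \ref{t2} parallels the fact that most Boolean functions have threshold degree about $n/2$ (Anthony, 1995; O'Donnell and Servedio, 2008). Theorem \ref{t3} rests on an identity (Lemma \ref{l3}) whose expectation gives the advantage of order $1/n$ familiar from the hybrid argument. The identity holds for each data set, which is why so small an advantage can be detected without further data. Theorem \ref{t5} uses the low-degree likelihood ratio (Hopkins, 2018; Kunisky, Wein and Bandeira, 2022).

\section{Discussion}

Neither zero-one scoring nor holding out up to half of the labels forces a loss of power in large samples, provided that accuracy is averaged over all splits and the classifier sees all the covariates. The inefficiencies reported for accuracy tests are therefore properties of particular classifiers and validation schemes. The two limits that we find come from training on fewer labels than the smaller group contains, and from hiding the held-out covariates. The second can be avoided at no cost in validity.

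Our counterexamples are contrived, and they leave room for positive results in structured models with an unknown reference distribution. It would also be useful to know how many random splits are needed to approach the power of the idealized test.

\appendix
\section{Appendix: Proofs}

\subsection{Notation and Standard Facts}

Put $k=n_0+1$, $d=\min(l,m)$ and $x_i=\one\{i\in T\}$. Functions on $\Omega$ have the inner product $\langle g,h\rangle=\sum_Tg(T)h(T)$. The \emph{Johnson graph} joins two sets of equal size if they differ by one swap. Its Laplacian is $\mathcal Lv(T)=\sum_{T'\sim T}\{v(T)-v(T')\}$. We use three standard facts.

\begin{itemize}
\item[(F1)] For $0\le j\le d$, let $\mathcal H_j$ be the span of the products $\prod_{s=1}^j(x_{u_s}-x_{v_s})$ with $2j$ distinct indices. The space of functions on $\Omega$ is the orthogonal sum of the $\mathcal H_j$. They are pairwise nonisomorphic irreducible representations of the symmetric group, so a self-adjoint operator that commutes with renumbering is a scalar on each. For $\mathcal L$ the scalar is $j(n+1-j)$. The polynomials of degree at most $j$ in the $x_i$ form $\mathcal H_0\oplus\dots\oplus\mathcal H_j$, which has dimension $\binom nj$. See Delsarte (1973) and Filmus (2016).

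\item[(F2)] Let $s$ range over a $v$-dimensional linear space of functions, and let $E$ range over the sets $\{s>0\}$ and $\{s\ge0\}$. For $J$ IID points with law $Q$, the expected supremum over $E$ of $|\#\{\text{points in }E\}-JQ(E)|$ is at most $C_0\sqrt{vJ}$, where $C_0$ is absolute. See Devroye and Lugosi (2001, Chapters 3 and 4).

\item[(F3)] $H$ linear forms on $\mathbb R^v$ have at most $\sum_{i\le v}2^i\binom Hi\le(2H+1)^v$ joint sign patterns in $\{-,0,+\}^H$. This is the usual bound on the number of faces of a hyperplane arrangement.
\end{itemize}

\begin{lemma}\label{l1}
Let $f$ be a classifier that ignores the order of its training lists. There is a hard transductive classifier whose accuracy differs from that of $f$ by at most $1/(2\,a!\,b!)$ at every $(Z,T)$. If $f$ is ordinary, there is an ordinary hard classifier with the same property whenever the rows of $Z$ are distinct.
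\end{lemma}

\begin{proof}
Rank the members of each list by unit number or, in the ordinary case, lexicographically by their rows. Number the possible pairs of rank patterns $\nu=1,\dots,a!b!$, and predict $\one\{\nu\le a!b!f+1/2\}$. For fixed unordered training sets, each value of $\nu$ occurs once. The average prediction is thus within $1/(2\,a!\,b!)$ of $f$. Now apply \eqref{acc}.
\end{proof}

\subsection{Transductive Classifiers}

For disjoint sets $A$ and $B$ of sizes $a$ and $b$, and a unit $i$ outside both, let
\[
e_{A,B,i}(T)=\one\{A\subset T,\ B\subset T^c\}\,\sigma_i .
\]
Fix $Z$. Let $f_e$ be the prediction for the triple indexing $e$, averaged over the orderings of $A$ and $B$. Then \eqref{acc} reads
\begin{equation}\label{span}
S=\frac12+\frac1{2\kappa\binom la\binom mb}\sum_e\Big(f_e-\frac12\Big)e .
\end{equation}
Each $e$ has mean zero on $\Omega$ and degree at most $k$. Hence, for every classifier,
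\begin{equation}\label{degree}
S(Z,\cdot)-\tfrac12\in\mathcal H_1\oplus\dots\oplus\mathcal H_{\min(k,d)} .
\end{equation}
The next lemma is a quantitative converse.

\begin{lemma}\label{l2}
Every $h\in\mathcal H_1\oplus\dots\oplus\mathcal H_{\min(k,d)}$ can be written as $\sum_ec_ee$ with $\sum_ec_e^2\le|\Omega|\,\|h\|^2$.
\end{lemma}

\begin{proof}
The operator $\mathcal Mh=\sum_e\langle e,h\rangle e$ is self-adjoint and commutes with renumbering. By (F1) it is a scalar $\lambda_j$ on $\mathcal H_j$. We show that $\lambda_j\ge1/|\Omega|$ for $1\le j\le\min(k,d)$.

Fix $T_0\in\Omega$, distinct $u_1,\dots,u_j\in T_0$ and distinct $v_1,\dots,v_j\notin T_0$. Let $\xi=\prod_s(x_{u_s}-x_{v_s})$. Since $j-1\le a+b$ and $a\le l-1$, we can choose $A\subset T_0\setminus\{u_1\}$ and $B\subset T_0^c$, of sizes $a$ and $b$, so that for each $s\ge2$ either $u_s\in A$ or $v_s\in B$. Let $e=e_{A,B,u_1}$.

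Wherever $e\ne0$, we have $x_{u_s}-x_{v_s}\ge0$ for $s\ge2$. Also $\sigma_{u_1}(x_{u_1}-x_{v_1})\ge0$ everywhere. So $e\xi\ge0$ on $\Omega$, and $e\xi=1$ at $T_0$. Therefore
\[
\lambda_j|\Omega|\ge\lambda_j\|\xi\|^2=\langle\xi,\mathcal M\xi\rangle\ge\langle e,\xi\rangle^2\ge1 .
\]
Now take $c_e=\langle e,\mathcal M^{-1}h\rangle$ for every $e$. Then $\sum_ec_ee=h$ and $\sum_ec_e^2=\langle h,\mathcal M^{-1}h\rangle\le|\Omega|\|h\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Assume (i), which says that $k\ge d$. For each $Z$ let
\[
h(T)=\avg_{T'}P_t(Z,T')-P_t(Z,T).
\]
This function orders the assignments as $t$ does, with the same ties. It has mean zero and $|h|\le1$, and its distinct values differ by at least $1/|\Omega|$. Lemma \ref{l2} gives coefficients with $|c_e|\le|\Omega|$. Only finitely many functions $h$ can occur, so the coefficients are measurable in $Z$. The classifier $f_e=1/2+c_e/(2|\Omega|)$ has, by \eqref{span},
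\[
S=\frac12+\frac{h}{4\kappa\binom la\binom mb|\Omega|}.
\]
This proves (ii), and (ii) implies (iii).

Distinct values of this $S$ differ by at least $1/(2n8^n)$. If $a!b!>2n8^n$, the rounding in Lemma \ref{l1} preserves all strict inequalities, and so the hard classifier has $P_S\le P_t$. Under (i),
\[
n=2d+|a-b|\le2(n_0+1)+(n_0-2)=3n_0 .
\]
Since $a!b!\ge n_0!/2^{n_0}$, the required inequality holds once $n$ exceeds an absolute constant.

Finally suppose that $k<d$. Fix $Z$, and let $t(Z,\cdot)=\xi$ be one of the products spanning $\mathcal H_d$. Suppose that $P_S\le P_t$. Let $T_1$ minimize $S$ on $\{\xi=1\}$. The set $\{S\ge S(T_1)\}$ contains $\{\xi=1\}$, and it is no larger because $P_S(T_1)\le P_t(T_1)$. So every value of $S$ on $\{\xi=1\}$ exceeds every value on $\{\xi=-1\}$. These two sets have the same size, and hence $\langle S,\xi\rangle>0$. This contradicts \eqref{degree}. Thus (iii) implies (i).
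\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
When $\kappa=1$, training sets $A$ and $B$ leave out two units $i$ and $j$. They correspond to the edge of the Johnson graph between $A\cup\{i\}$ and $A\cup\{j\}$. Regard $f(i;A,B;Z)-f(j;A,B;Z)$ as a flow from the first vertex to the second. Hard classifiers can produce any flow with values in $\{-1,0,1\}$. By \eqref{acc}, $S(Z,T)-1/2$ is the net outflow at $T$ divided by $2lm$.

Fix $Z$, let $E=\{T:\varphi(Z,T)=1\}$, and let $w=\lfloor(1-\alpha)n\rfloor\ge1$. By (F1), the number of edges leaving any $E'\subset E$ is
\[
\langle\one_{E'},\mathcal L\one_{E'}\rangle\ge n|E'|\big(1-|E'|/|\Omega|\big)\ge w|E'| .
\]
Give each edge capacity one, supply $w$ units at each vertex of $E$, and make all other vertices sinks. By the integral max-flow min-cut theorem, there is an integer flow with net outflow $w$ at each vertex of $E$ and at most zero elsewhere. This gives the two bounds on $S$. On $E$ we then have $P_S\le|E|/|\Omega|\le\alpha$.
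\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Here $k=d-r$. Put
\[
\rho=\frac{\binom nk}{|\Omega|}=\prod_{i=0}^{r-1}\frac{d-i}{n-d+i+1}\le\prod_{i=0}^{r-1}\Big(1-\frac{2i+1}n\Big)\le e^{-r^2/n}.
\]
We prove the result with $\delta=C\sqrt{\rho/\alpha}$. We may assume that $\rho/\alpha\le1/4$, since otherwise $C\ge2$ makes it trivial. Then $\alpha|\Omega|\ge4$. Let $J=\lfloor\alpha2^{n-1}\rfloor$ and $\mu=J|\Omega|2^{-n}$, so that $\alpha|\Omega|/4\le\mu\le\alpha|\Omega|/2$.

\emph{The alternatives.} Divide $[0,N)$ into $N$ unit intervals. For each $j\le J$, color the intervals 1 or 0 by independent fair coins. Let $\F_j$ and $\G_j$ be uniform on the two color classes. We let $N\to\infty$ with everything else fixed. With probability tending to one, the colorings are \emph{balanced}, meaning that all classes have length within $N^{2/3}$ of $N/2$.

Let $T_j(Z)$ be the set of units whose covariate has color 1 in coloring $j$. Let $\E_Z$ denote expectation for $Z$ uniform on $[0,N)^n$. Extend any $\psi(Z,T)\in[0,1]$ by zero to sets $T\notin\Omega$. For balanced colorings, writing out the densities gives
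\begin{equation}\label{avgpower}
\frac1J\sum_j\E_{\F_j,\G_j}\psi=\frac1\mu\,\E_Z\sum_j\psi(Z,T_j(Z))+o(1),
\end{equation}
uniformly in $\psi$.

\emph{A uniform bound.} Let $\Psi$ be the set of exact-size level-$\alpha$ tests on $\Omega$ whose statistic is a polynomial of degree at most $k$. Let $J'(Z)=\#\{j:T_j(Z)\in\Omega\}$, and define
\[
Y(Z)=\frac1\mu\Big\{\max_{\psi\in\Psi}\Big|\sum_j\psi(T_j(Z))-\alpha J'\Big|+|J'-\mu|+J'\one\{J'>2\mu\}\Big\}.
\]
Fix a $Z$ whose entries lie in distinct intervals. Over the random colorings, the $T_j(Z)$ are independent uniform subsets of $\{1,\dots,n\}$. Thus $J'$ is binomial with mean $\mu$, and the sets that fall in $\Omega$ are independent and uniform there.

Each $\psi\in\Psi$ is a convex combination of $\one\{s>0\}$ and $\one\{s\ge0\}$ for a polynomial $s$ of degree at most $k$. By (F1), (F2) and Jensen's inequality, the first term in braces has mean at most $C_0\{\binom nk\mu\}^{1/2}$. The second has mean at most $\sqrt\mu$. The third is at most $2(J'-\mu)^2/\mu$, which has mean at most 2. So $Y(Z)$ has mean at most $C_1\sqrt{\rho/\alpha}$, with $C_1$ absolute.

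The variable $Y$ is bounded uniformly in $N$, and the entries of $Z$ lie in distinct intervals with probability $1-o(1)$. For large $N$ there are therefore balanced colorings with $\E_ZY\le2C_1\sqrt{\rho/\alpha}$. Fix such colorings.

\emph{Power.} By \eqref{degree}, an exact-size CPT belongs to $\Psi$ for each $Z$. By \eqref{avgpower}, its average power is at most $\alpha+\E_ZY+o(1)$. Now let $t(Z,T)=\one\{T=T_j(Z)\text{ for some }j\}$. Under every alternative in the list, $t=1$ and $P_t\le J'/|\Omega|$. This test can fail to reject only if $J'>\alpha|\Omega|\ge2\mu$. By \eqref{avgpower}, that has average probability at most $\E_ZY+o(1)$. Take $C=\max(2,3C_1)$ and $N$ large.
\end{proof}

\subsection{Ordinary Classifiers}

Call a set $W$ of $k$ units \emph{eligible} if it contains exactly $a+1$ treated units. Let $h(Z_W,V)$ be a function of $k$ rows and of an $(a+1)$-element subset $V\subset W$ marked as treated. Write $\bar h(Z,T)$ for the average of $h(Z_W,T\cap W)$ over the eligible sets $W$.

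\begin{lemma}\label{l3}
Suppose that $h$ is symmetric and that, for each $Z_W$, the function $h(Z_W,\cdot)$ has mean zero and takes values in an interval of length one. Then some ordinary classifier, ignoring the order of its training lists, satisfies
\[
S(Z,T)=\frac12+\frac{\bar h(Z,T)}{4(a+1)}\qquad\text{for all }(Z,T).
\]
\end{lemma}

\begin{proof}
Fix $W$ and its rows. On the Johnson graph of $(a+1)$-element subsets of $W$, the function $v=\int_0^\infty e^{-s\mathcal L}h\,ds$ solves $\mathcal Lv=h$.

We first bound the differences of $v$. The operator $e^{-s\mathcal L}$ describes the walk that makes each available swap at rate one. Start two walks at adjacent sets $A\cup\{i\}$ and $A\cup\{j\}$. Let $x$ range over $A$, and let $y$ range over the $b-1$ units of $W$ outside $A\cup\{i,j\}$. Couple the walks as follows.
\begin{itemize}
\item Both replace $x$ by $y$ together. They remain adjacent.
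\item The first replaces $i$ by $y$ when the second replaces $j$ by $y$. They merge.
\item The first replaces $x$ by $j$ when the second replaces $x$ by $i$. They merge.
\item The first replaces $i$ by $j$ alone, or the second replaces $j$ by $i$ alone. They merge.
\end{itemize}
The walks merge at rate $(b-1)+a+2=k$. Hence $|v(A\cup\{i\})-v(A\cup\{j\})|\le\int_0^\infty e^{-ks}ds=1/k$.

Given $(i;A,B)$, take $W=A\cup B\cup\{i\}$ and define
\[
g(i;A,B)=\sum_{j\in B}\big\{v(A\cup\{i\})-v(A\cup\{j\})\big\},\qquad f=\frac{1+g}2 .
\]
Since $|g|\le b/k\le1$, this is a classifier. It is ordinary because $h$ is symmetric.

Now sum $\sigma_ig(i;A,B)$ over all unordered training sets $A\subset T$ and $B\subset T^c$ and all held-out $i$. Group the terms by $W$. If $i$ is treated, then $W$ is eligible. With $V=T\cap W$, the terms for this $W$ add up to
\[
\sum_{i\in V}g(i;V\setminus\{i\},W\setminus V)=\mathcal Lv(V)=h(Z_W,V).
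\]
If $i$ is a control, then $A=T\cap W$. The terms for this $W$ add up to minus the sum of $v(A\cup\{i\})-v(A\cup\{j\})$ over ordered pairs of distinct $i,j\in W\setminus A$, which is zero. There are $\binom l{a+1}\binom mb$ eligible sets, so \eqref{acc} gives
\[
S-\frac12=\frac{\binom l{a+1}}{4\kappa\binom la}\,\bar h=\frac{\bar h}{4(a+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The rows are distinct with probability one, and we consider only such data. Let $c=\binom k{a+1}$ and $\alpha'=\lfloor\alpha c\rfloor/c$. If $\alpha'=0$, then $\varphi=0$ and there is nothing to prove. Otherwise enlarge the rejection region of $\varphi$ so that it always contains exactly $\alpha'c$ assignments. Choosing the added assignments by the lexicographic order of the rows keeps $\varphi$ symmetric. Its power can only increase. (Where rows coincide, set the functions $h$ below to zero.)

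(a) List the $k$-element subsets of $\{1,\dots,n\}$ in any order. Let $j(W)$ be the position in this list of the set $\{U_i:i\in W\}$. Apply Lemma \ref{l3} to the augmented rows, with
\[
h=4^{-nj(W)}(\varphi-\alpha').
\]
Let $W^*$ be the eligible set with the smallest $j(W)$. Since $2^{-n}\le|\varphi-\alpha'|\le1$, its term outweighs all the others together. Thus $S>1/2$ if and only if $\varphi$ rejects on $W^*$.

The set $W^*$ depends only on $(U,T)$. Given $(U,T)$, its rows are independent, with $a+1$ drawn from $\F$ and $b$ from $\G$. So $\mathbb P(S>1/2)\ge1-\beta$.

Next fix $Z$, and draw $(U',T')$ afresh. The law of the resulting pair $(W^*,T'\cap W^*)$ is invariant under renumbering of the units, so it is uniform. Hence $S(Z,U',T')>1/2$ has probability $\alpha'$. Whenever the observed accuracy exceeds $1/2$, the $P$-value is therefore at most $\alpha'\le\alpha$.

(b) Apply Lemma \ref{l3} with $h=\varphi-\alpha'$, and then Lemma \ref{l1}. The hard classifier satisfies
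\[
\big|4(a+1)(S-\tfrac12)+\alpha'-\bar\varphi\big|\le\frac{2(a+1)}{a!\,b!}\le\frac1{12}
\]
at every assignment. Suppose that $\bar\varphi(Z,T)\ge2/3$. Then every $T'$ with $S(Z,T')\ge S(Z,T)$ has $\bar\varphi(Z,T')\ge1/2$. The average of $\bar\varphi(Z,\cdot)$ over $\Omega$ is $\alpha'$, so Markov's inequality gives $P_S\le2\alpha$. Finally $\E(1-\bar\varphi)\le\beta$, so $\mathbb P(\bar\varphi<2/3)\le3\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
We first use covariates in $\{1,\dots,N\}$, with $N\to\infty$ and everything else fixed.

\emph{The alternatives.} Fix an even $M\ge2n^2/\eta$. Greedily choose $M$-element sets $K_1,\dots,K_J\subset\{1,\dots,N\}$, any two of which share at most $k$ points. Each choice rules out at most $\binom M{k+1}\binom{N-k-1}{M-k-1}$ sets. We therefore obtain
\[
J\ge\binom N{k+1}\Big/\binom M{k+1}^2\ge cN^{k+1},
\]
where $c>0$ does not depend on $N$. Split each $K_j$ into two labeled halves, uniformly and independently. Let $\F_j$ and $\G_j$ be uniform on the first and second halves.

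\emph{Part (a).} Let $t=1$ if, for some $j$, all treated values lie in the first half of $K_j$ and all control values lie in the second. Otherwise let $t=0$. Under any pair in the list, the $k+1$ observed values are distinct with probability at least $1-n^2/M$. They then lie in only one $K_j$, so the observed assignment is the only one with $t=1$. This proves (a), whatever the splits are.

\emph{One fixed test.} Let $\psi$ be any fixed level-$\alpha$ permutation test on $n$ units. Compare two laws for $(Z,T)$: the $j$th alternative averaged over its random split, and the null with both distributions uniform on $K_j$. Under each, repeated values have probability at most $n^2/M$. Given that there are none, the two laws agree. So the power of $\psi$ against the $j$th pair has expectation at most $\alpha+\eta/2$. These powers are independent across $j$. By Hoeffding's inequality, their average exceeds $\alpha+\eta$ with probability at most $\exp(-J\eta^2/2)$.

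\emph{All CPTs.} Call a statistic \emph{local} if it has the form $\sum_{|W|=k}h_W(Z_W,T\cap W)$. The local statistics form a linear space of dimension at most $4^nN^k$. For an ordinary classifier and each value $u$ of the noise column, the accuracy is a local statistic $s_u$. In every version of the CPT, the rejection probability at $(Z,T)$ is a level-$\alpha$ permutation test determined by the signs of the differences $s_u(Z,T')-s_{u'}(Z,T'')$.

As the list $(s_u)$ ranges over all lists of local statistics, these differences are at most $N^n(n!|\Omega|)^2$ linear forms on a space of dimension at most $n!4^nN^k$. By (F3), they give $\exp\{O(N^k\log N)\}$ different tests. Since $J\ge cN^{k+1}$, a union bound shows that for large $N$ some choice of splits gives all of these tests average power at most $\alpha+\eta$.

\emph{Atomless distributions.} Add an independent uniform variable on $[0,1)$ to each covariate. Part (a) holds using integer parts. Given the $n$ fractional parts, the accuracy of an ordinary classifier is still a local statistic of the integer parts. The bound in (b) thus holds conditionally on the fractional parts, and hence unconditionally.
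\end{proof}

\subsection{Alternatives Near a Reference Distribution}

Assume that $\min(a,b)\ge\tau n$, and let $D=\lfloor\tau n/2\rfloor$. For a real function $g(i;A,B;Z)$, write
\[
\Gamma g(Z,T)=\avg_{A,B}\sum_{i\notin A\cup B}\sigma_i\,g(i;A,B;Z).
\]

\begin{lemma}\label{l4}
Let $H(Z,T)=\sum_{|W|\le D}H_W(Z_W,T\cap W)$ be a symmetric statistic with $|H_W|\le c$ for all $W$. Let $H_0(Z)$ be its average over $\Omega$, and let $K=2^{n+1}cn(2/\tau)^D$. Some ordinary classifier, ignoring the order of its training lists, has
\[
S=\frac12+\frac{H-H_0}{4\kappa K}.
\]
\end{lemma}

\begin{proof}
Fix $W$ and its rows. For $y\in\{0,1\}^W$, let $\one_y$ indicate that the labels on $W$ equal $y$. Let $Q(y)>0$ be the probability of this event under a uniform assignment.

Consider an edge of the cube $\{0,1\}^W$ in direction $i$, with endpoints $y^1$ (unit $i$ treated) and $y^0$. Suppose that it marks $r$ of the other units as treated and $r'$ as controls. Let $g_0$ indicate that the unit being classified is $i$, that those $r$ units are in $A$, and that those $r'$ units are in $B$. Write $(x)_r$ for a falling factorial. If $T$ has these labels on $W\setminus\{i\}$, the $r+r'$ units are all used for training with probability $(a)_r(b)_{r'}/\{(l)_r(m)_{r'}\}$. Given this, $i$ is held out with probability $\kappa/(l-r)$ if it is treated and $\kappa/(m-r')$ if not. Consequently
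\begin{equation}\label{edge}
\Gamma g_0=\gamma\Big\{\frac{\one_{y^1}}{Q(y^1)}-\frac{\one_{y^0}}{Q(y^0)}\Big\},\qquad
\gamma=\frac{\kappa\,(a)_r(b)_{r'}}{(n)_{r+r'+1}}\ge\frac{(\tau/2)^D}n .
\end{equation}

Let $h$ be $H_W$ minus its mean under $Q$. Then $|h|\le2c$, and
\[
h=\sum_yh(y)Q(y)\Big\{\frac{\one_y}{Q(y)}-\frac{\one_0}{Q(0)}\Big\}.
\]
Telescope each term along a fixed shortest path from $0$ to $y$. This writes $h$ as a combination of the braces in \eqref{edge}, each with a coefficient of absolute value at most $2c$. For a given $(i;A,B)$, at most one edge has $g_0\ne0$. So $h=\Gamma g_W$, where $|g_W|\le2cn(2/\tau)^D$. The function $g_W$ vanishes unless $W\subset A\cup B\cup\{i\}$, and it uses only the rows in $W$.

The sum $g=\sum_Wg_W$ satisfies $\Gamma g=H-H_0$ and $|g|\le K$. Average $g$ over the $n!$ renumberings of the units. Since $H$ is symmetric, both properties persist, and $g$ no longer depends on unit numbers. Take $f=1/2+g/(2K)$.
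\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Let $\varepsilon=\tau/12\le1/24$. Let $\E_0$ and all norms refer to the null $\F=\G=\R$. The likelihood ratio of a pair in the neighborhood is
\[
L_{\F,\G}(Z,T)=\prod_{i\in T}\{1+u(Z_i)\}\prod_{i\notin T}\{1+v(Z_i)\},
\]
where $u,v\ge-1$ have mean zero and variance at most $\varepsilon$ under $\R$. In particular $\|L_{\F,\G}\|_2^2\le2^n$. By increasing $\varphi$, we may assume that its average over $\Omega$ is exactly $\alpha$ for every $Z$.

\emph{Step 1: approximating a mixture.} Let $L$ be a finite convex combination of these likelihood ratios. Replace each $u$ by $u'=\min(u,n^2)-\E_0\min(u,n^2)$, and treat each $v$ likewise. Then $-1\le u'\le n^2+1$, and $u'$ has mean zero and variance at most $\varepsilon$. Since $(u-n^2)_+\le u^2/(4n^2)$, we have $\|u-u'\|_1\le\varepsilon/(2n^2)$. The replacement therefore changes $L$ by at most $\varepsilon/(2n)$ in $L^1$.

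Expand each modified product, and keep the terms involving at most $D$ units. Call the resulting mixture $H$. For fixed $T$, the terms of each product are orthogonal. The discarded part of each product thus has squared $L^2$ norm at most
\[
\sum_{j>D}\binom nj\varepsilon^j\le\sum_{j>D}\Big(\frac{en\varepsilon}j\Big)^j\le\sum_{j>D}2^{-j}=2^{-D}.
\]
Hence $\|L-H\|_1\le\varepsilon/(2n)+2^{-D/2}$.

Apply Lemma \ref{l4} to $H$ with $c=(n^2+1)^D$, and then apply Lemma \ref{l1}. Let $S$ be the accuracy of the resulting ordinary hard classifier, and put $\tilde L=H_0+4\kappa K(S-1/2)$. Almost surely,
\[
|\tilde L-H|\le\frac{2\kappa K}{a!\,b!}\le C_\tau^n\,n^{-\tau n},
\]
because $K\le e^{O(n)}n^{\tau n}$ and $a!b!\ge(\tau n/e)^{2\tau n}$. The constants depend only on $\tau$. So $\|L-\tilde L\|_1\le1/(2n)$ for $n\ge n_1(\tau)$.

\emph{Step 2: average power.} The exact-size CPT $\psi$ based on $S$ rejects, for each $Z$, the assignments with the largest values of $\tilde L$. It has the same size as $\varphi$ for each $Z$. The Neyman--Pearson argument gives $\E_0(\psi-\varphi)\tilde L\ge0$, and hence
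\begin{equation}\label{bayes}
\E_0(\psi-\varphi)L\ge-1/(2n).
\end{equation}

\emph{Step 3: all alternatives at once.} Let $\mathcal C$ be the norm-closed convex hull in $L^2$ of the exact-size CPTs with ordinary hard classifiers. It is bounded, and so weakly compact. For each pair in the neighborhood, the set
\[
\{\psi\in\mathcal C:\ \E_0(\psi-\varphi)L_{\F,\G}\ge-1/(2n)\}
\]
is weakly closed. By \eqref{bayes} and the minimax theorem, any finitely many of these sets intersect. All of them therefore contain a common point $\psi^*$. Choose a finite convex combination of CPTs within $2^{-n/2}/(2n)$ of $\psi^*$ in $L^2$. By the Cauchy--Schwarz inequality, its power differs from that of $\psi^*$ by at most $1/(2n)$ at every pair in the neighborhood. Its weights give the required distribution on classifiers.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

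Anthony, M. (1995). Classification by polynomial surfaces. \emph{Discrete Applied Mathematics} 61.

Delsarte, P. (1973). An algebraic approach to the association schemes of coding theory. \emph{Philips Research Reports Supplements} 10.

Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electronic Journal of Combinatorics} 23.

Gagnon-Bartsch, J. and Shem-Tov, Y. (2016). The classification permutation test: A nonparametric test for equality of multivariate distributions. arXiv:1611.06408.

Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Haussler, D., Littlestone, N. and Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation} 115.

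Hopkins, S. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

Kim, I., Ramdas, A., Singh, A. and Wasserman, L. (2021). Classification accuracy as a proxy for two-sample testing. \emph{Annals of Statistics} 49. arXiv:1602.02210.

Kothari, P. and Livni, R. (2018). Agnostic learning by refuting. \emph{ITCS}. arXiv:1709.03871.

Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}. Springer.

\emph{Leave-One-Out Testing by Betting} (2027). Preprint, arXiv:2612.40567.

O'Donnell, R. and Servedio, R. (2008). Extremal properties of polynomial threshold functions. \emph{Journal of Computer and System Sciences} 74.

Pahikkala, T., Movahedi, P., Montoya, I., Miikonen, H., Foldes, S., Airola, A. and Major, L. (2021). A link between coding theory and cross-validation with applications. arXiv:2103.11856.

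Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. \emph{Journal of the Royal Statistical Society B} 67.

Rosenblatt, J., Benjamini, Y., Gilron, R., Mukamel, R. and Goeman, J. (2021). Better-than-chance classification for signal detection. \emph{Biostatistics} 22. arXiv:1608.08873.

Vadhan, S. (2017). On learning vs.\ refutation. \emph{COLT}.

Yao, A. (1982). Theory and applications of trapdoor functions. \emph{FOCS}.
\endgroup

\end{document}
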